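# Joint Choice of Bandwidths and Exponent for Spatial Adaptive Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** An adaptive kernel density estimator depends on a global bandwidth $h$, a pilot bandwidth $g$ and a sensitivity exponent $\delta$. Consider $n$ observations of a strongly mixing random field on $\mathbb Z^N$ with values in $\mathbb R^d$. We prove that leave-one-out cross-validation chooses all three parameters with asymptotically minimal weighted integrated squared error, provided the omitted observation is also removed from the pilot. The kernels are smooth and rapidly decreasing. The density need not be continuous. It must be bounded, and bounded away from zero near the support of the weight, and pairs of observations must have uniformly bounded densities. The search may cover all $h^d,g^d\in[n^{-1+\varepsilon},n^{-\varepsilon}]$ if the polynomial mixing exponent is at least $30N/\varepsilon^2$. Any exponent above $2N$ suffices if also $g^d\ge n^{-1/3}$, or more generally under a uniform consistency condition on the pilot. We also find the leading bias of the criterion of Jiang et al. (2020), which holds the pilot fixed. That criterion is optimal when $h/g\to0$ uniformly. With a Gaussian kernel, $d\ge2$ and a pilot of the usual order, it can lose an arbitrarily large factor, even for independent data.

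**Keywords:** Adaptive bandwidth; asymptotic optimality; cross-validation; pilot estimator; spatial lattice data; strong mixing.

## 1 Introduction

Data recorded on a spatial lattice often have skewed or multimodal distributions, and a single bandwidth may not suit all parts of such a distribution. The adaptive estimator of Abramson (1982) gives each observation its own bandwidth, proportional to a negative power $-\delta$ of the density at that observation. In practice the density is replaced by a pilot estimate. The user must then choose a global bandwidth, a pilot bandwidth and the exponent.

For fixed bandwidths, cross-validation (CV) is well understood. Stone (1984) proved its asymptotic optimality for independent data without smoothness assumptions on the density. Hart and Vieu (1990) and Kim and Cox (1997) treated mixing time series with smooth densities.

The adaptive estimator is harder, because it is nonlinear in the data. The noise in the pilot can contribute to its variance at first order (Hall and Marron 1988). Distant observations with very large bandwidths can dominate its bias (Terrell and Scott 1992; Hall, Hu and Marron 1995). Hall (1992) proved optimality of weighted CV for a feasible version of the estimator, with independent data, a smooth density and $\delta=1/2$. In applied work, likelihood CV has been used to choose the two bandwidths together (Davies and Lawson 2019) and to choose the exponent (Liu et al. 2026).

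The closest work is Jiang, Ling, Lu, Tjøstheim and Zhang (2020). Their Theorems 3.3 and 3.4 assert that a spatial CV criterion chooses the global bandwidth optimally for lattice data, with a known and an estimated pilot respectively. They fix the exponent and the pilot, assume $r$ derivatives, and confine the bandwidth to constant multiples of $n^{-1/(2r+d)}$. Their mixing exponent exceeds $4Nr$, which is $8N$ for a second-order kernel.

This paper makes three contributions.

First, we prove optimality for the joint choice of both bandwidths and the exponent, over polynomial ranges of bandwidths and with no smoothness of the density. The criterion removes the omitted observation from the pilot as well as from the final estimate. To our knowledge the result is new even for independent data.

Second, we weaken the dependence conditions. Under a consistency condition on the pilot, which we verify on explicit ranges, a mixing exponent above $2N$ is enough. Only bivariate densities need to be bounded, and the observation region may have any shape.

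Third, we determine the leading bias that arises when the pilot is held fixed during cross-validation. It is negligible if the pilot bandwidth is much larger than the global one. Otherwise it can be as large as the error being estimated, and the conclusion of Theorem 3.4 of Jiang et al. (2020) can fail.

Section 2 defines the estimator, Section 3 states the results and Section 4 discusses their scope. The assumptions are listed in Appendix A and the proofs are in Appendix B.

## 2 Spatial adaptive density estimation: The setting

Let $\{X_{\mathbf i},\mathbf i\in\mathbb Z^N\}$ be random vectors in $\mathbb R^d$ with common density $f$. They are observed on an arbitrary set $\mathcal I_n$ of $n$ sites, and $n\to\infty$. Sums over sites run over $\mathcal I_n$. For a function $K$ and $s>0$, write $K_s(x)=s^{-d}K(x/s)$. The pilot estimate, its mean and its stochastic part are

$$\hat p_g(y)=\frac1n\sum_{\mathbf i}L_g(y-X_{\mathbf i}),\qquad p_g=L_g*f,\qquad e_g=\hat p_g-p_g .$$

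For $\theta=(h,g,\delta)$, the adaptive estimator is

$$\hat f_\theta(x)=\frac1n\sum_{\mathbf i}K_{h_{\mathbf i}}(x-X_{\mathbf i}),\qquad h_{\mathbf i}=h\max\{\hat p_g(X_{\mathbf i}),c_0\}^{-\delta}. \tag{2.1}$$

Here $c_0\ge0$ is a fixed clipping level. The value $c_0=0$ gives the unclipped estimator of Jiang et al. (2020), and $\delta=0$ gives the ordinary kernel estimator. Those authors also divide $h$ by the geometric mean $\gamma$ of the numbers $\hat p_g(X_{\mathbf i})^{-\delta}$. This only relabels the global bandwidth, and we cover it by allowing data-dependent candidate sets.

Fix $0<\varepsilon<1/2$ and $\delta_0>0$. The candidates form a nonrandom compact subset $\Theta_n$ of

$$\mathcal H_n=\{\theta:\ n^{-1+\varepsilon}\le h^d\le n^{-\varepsilon},\ \ n^{-1+\varepsilon}\le g^d\le n^{-\varepsilon},\ \ 0\le\delta\le\delta_0\}.$$

Given a weight $w$ with compact support $S$, the errors are

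$$ISE(\theta)=\int(\hat f_\theta-f)^2w,\qquad MISE(\theta)=E\,ISE(\theta).$$

## 3 Spatial cross-validation choice of the three parameters

The criterion of Jiang et al. (2020) is

$$SCV(\theta)=\int\hat f_\theta^2w-\frac2{n(n-1)}\sum_{\mathbf i\ne\mathbf j}K_{h_{\mathbf i}}(X_{\mathbf j}-X_{\mathbf i})w(X_{\mathbf j}).$$

As in Silverman (1986, Section 5.3), the bandwidth $h_{\mathbf i}$ still depends on the omitted observation $X_{\mathbf j}$. The full cross-validation criterion $FCV(\theta)$ is obtained by replacing $h_{\mathbf i}$ in the double sum by

$$h_{\mathbf i}^{(\mathbf j)}=h\max\{\hat p_g(X_{\mathbf i})-n^{-1}L_g(X_{\mathbf i}-X_{\mathbf j}),\,c_0\}^{-\delta}.$$

The double sum still takes $O(n^2)$ operations. Removing the observation from both stages is the literal leave-one-out rule, and we claim no novelty for it.

By the *basic assumptions* we mean (K), (W), (D1), (D2) and (M) of Appendix A. They involve the mixing exponent $\mu$ and a neighbourhood $U$ of $S$ on which $f$ is bounded below. We consider two cases.

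**(a)** $\mu>2N$, and for some $\kappa>d/2$,

$$\sup_{\theta\in\Theta_n}(1\vee h/g)^{\kappa}\sup_{y\in U}|e_g(y)|\to0\quad\text{in probability}. \tag{P}$$

**(b)** $\mu\ge30N/\varepsilon^2$, with no restriction on $\Theta_n\subset\mathcal H_n$.

When $h/g$ is bounded, (P) says only that the pilot is uniformly close to its mean near $S$. By Proposition A.1, (P) holds automatically for $\mu>2N$ if $g^d\ge n^{-1/3}$ on $\Theta_n$.

### 3.1 Cross-validation with the pilot recomputed

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals one near $S$ and has compact support in $U$. Put $K^*(u)=dK(u)+u\cdot\nabla K(u)$ and

$$T=\int f^2w-\frac2n\sum_{\mathbf i}f(X_{\mathbf i})w(X_{\mathbf i}),$$

$$\Lambda(\theta)=\frac\delta n\iint\frac{\chi(y)f(y)}{p_g(y)}\,K^*_{hp_g(y)^{-\delta}}(x-y)\,L_g(y-x)\,w(x)f(x)\,dy\,dx .$$

The term $T$ does not depend on $\theta$. The term $\Lambda$ measures the effect of an observation on its own prediction through the pilot. The first theorem compares both criteria with the ISE.

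**Theorem 3.1** Suppose the basic assumptions and either (a) or (b) hold. There are constants $c,C>0$ such that, for large $n$, $|\Lambda(\theta)|\le C/\{n(h\vee g)^d\}$ on $\Theta_n$, and

$$P\{ISE(\theta)\ge c/(nh^d)\text{ for all }\theta\in\Theta_n\}\to1. \tag{3.1}$$

Moreover,

$$\sup_{\theta\in\Theta_n}\frac{|FCV(\theta)-ISE(\theta)-T|}{ISE(\theta)}=o_P(1), \tag{3.2}$$

$$\sup_{\theta\in\Theta_n}\frac{|SCV(\theta)-ISE(\theta)-T+2\Lambda(\theta)|}{ISE(\theta)}=o_P(1). \tag{3.3}$$

The second theorem is the main result.

**Theorem 3.2** Under the conditions of Theorem 3.1, let $\hat\theta$ minimise $FCV$ over $\Theta_n$.

(i) We have

$$\frac{ISE(\hat\theta)}{\inf_{\theta\in\Theta_n}ISE(\theta)}\to1\quad\text{in probability}. \tag{3.4}$$

This remains true if $\Theta_n$ is replaced, in the minimisation and in the infimum, by any data-dependent nonempty compact subset.

(ii) If $c_0>0$ and (M) holds for every $\mu$, then (3.4) also holds with the function $MISE$ in place of $ISE$.

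(iii) Suppose $c_0>0$, $K$ and $L$ are even, and $f$ has bounded continuous derivatives up to order four on $U$. If $\Theta_n$ contains a point $(n^{-1/(d+8)},g,1/2)$ with $n^{-1/(d+4)}\le g\le n^{-1/(d+8)}$, then $ISE(\hat\theta)=O_P(n^{-8/(d+8)})$.

**Remark:** The benchmark in (3.4) is the best estimator in the family for the sample at hand. If $\Theta_n=\mathcal H_n$, the family contains every ordinary kernel estimator with bandwidth in the permitted range. The width of that range matters. By (3.1), a global bandwidth of order $n^{-1/(d+4)}$, as prescribed by Jiang et al. (2020) for a second-order kernel, cannot give an ISE of smaller order than $n^{-4/(d+4)}$. Part (iii) shows that the wider search attains the faster rate for which the square-root law was designed.

### 3.2 Cross-validation with the pilot held fixed

By (3.3), the behaviour of $SCV$ depends on the size of $\Lambda$ relative to the ISE.

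**Theorem 3.3** (i) Under the conditions of Theorem 3.1, if $\sup_{\Theta_n}h/g\to0$, then a minimiser of $SCV$ over $\Theta_n$ satisfies (3.4).

(ii) Suppose the basic assumptions hold for every $\mu$, as they may for independent data. Let $K$ and $L$ be even, with

$$\int(K+K^*/2)^2<dK(0). \tag{3.5}$$

Let $f\in C^4(\mathbb R^d)$ have compact support, and let its zeros in that support form a Lebesgue null set. Fix $\delta=1/2$, and let $g$ be a fixed positive multiple of $n^{-1/(d+4)}$.

Then there are constants $A,c_1>0$ with the following property. Let $\lambda\ge1$ be fixed. Let $\mathcal C_n$ be a compact, possibly random, set of global bandwidths such that, with probability tending to one, $\mathcal C_n\times\{(g,1/2)\}\subset\mathcal H_n$ and $\mathcal C_n$ contains $Ag$ and $\lambda g$. If $\check h$ minimises $SCV$ over $\mathcal C_n$, then with probability tending to one

$$ISE(\check h)\ge c_1n^{-4/(d+4)}\qquad\text{and}\qquad\frac{ISE(\check h)}{\inf_{h\in\mathcal C_n}ISE(h)}\ge c_1\lambda^d .$$

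In this setting the geometric mean $\gamma$ lies between two positive constants with probability tending to one.

**Remark:** For the Gaussian kernel, (3.5) reads $(1+d/4)^2+d/8<d\,2^{d/2}$, which is true for every $d\ge2$. It is therefore also true for smooth, radial, compactly supported kernels close to the Gaussian. Take $L=K$, $c_0=0$ and the window $[an^{-1/(d+4)},bn^{-1/(d+4)}]$ for $h\gamma$, with $a$ small and $b$ large. The pilot is uniformly consistent, yet the conclusion of Theorem 3.4 of Jiang et al. (2020) fails.

Strictly, no kernel satisfies the hypotheses of that theorem. Their (K1) requires compact support, while their (K4) requires Gaussian decay of the Fourier transform and so makes $K$ an entire function. The examples above show that dropping either requirement does not rescue the conclusion. The Gaussian kernel is the one used in their simulations. The gap in their proof is at (B.63) and (B.74), where a small factor that varies from term to term is taken outside a signed sum.

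## 4 Some further discussion

(1) Two points in the proof may be useful elsewhere. The contribution of distant observations is smooth on $S$, whatever their bandwidths. It can therefore be approximated, together with the bias, in one nonrandom space of small dimension, and this is why neither clipping nor smoothness of $f$ is needed for (3.4). Also, interpolation turns strong mixing and bounded pair densities into an $L^2$ bound on the covariance operator, which leads to the condition $\mu>2N$.

(2) We do not claim that the mixing conditions are sharp. We do not treat nonsmooth kernels, the average squared error, or the rate of convergence in (3.4). The results are asymptotic, and no simulations are reported.

## Appendix A: Dependence conditions and assumptions

For finite sets of sites $\mathcal S,\mathcal S'$, let $\alpha(\mathcal S,\mathcal S')$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over events $E,E'$ determined by the observations in $\mathcal S,\mathcal S'$ respectively.

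**(K)** $K$ and $L$ are Schwartz functions with integral one, $L\ge0$ and $L(0)>0$.

**(W)** $w\ge0$ is bounded and measurable, has compact support $S$, and $\int w>0$.

**(D1)** $f$ is bounded, and $f\ge c_f>c_0$ on a bounded open set $U\supset S$.

**(D2)** For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density $f_{\mathbf{ij}}$, bounded uniformly in $\mathbf i,\mathbf j$.

**(M)** For some finite function $\psi$ and all disjoint finite $\mathcal S,\mathcal S'$,
$$\alpha(\mathcal S,\mathcal S')\le\psi(|\mathcal S|,|\mathcal S'|)\operatorname{dist}(\mathcal S,\mathcal S')^{-\mu}.$$

**Remarks:** Assumption (K) covers Gaussian kernels and smooth compactly supported ones, and imposes no moment conditions. Assumption (M) has the form used by Jiang et al. (2020), with no restriction on the growth of $\psi$. Stationarity is not required. The following proposition, proved in Section B1, gives explicit ranges on which (P) holds.

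**Proposition A.1** Let the basic assumptions hold with $\mu\ge(4m-2)N$ for an integer $m\ge1$. If $ng^{d(1+1/m)}\ge n^\varepsilon(1\vee h/g)^d$ on $\Theta_n$, then (P) holds. In particular, (P) holds if $\mu>2N$ and $g^d\ge n^{-1/3}$ on $\Theta_n$.

## Appendix B: Technical proofs

Let $P_n$ be the empirical measure, $P$ the law with density $f$, and $\xi=P_n-P$. We write $\nu(\varphi)=\int\varphi\,d\nu$ for a measure $\nu$, and $\langle\cdot,\cdot\rangle_w$, $\|\cdot\|_w$ for the inner product and norm of $L^2(w\,dx)$. Put $\omega(z)=(1+|z|)^{-d-1}$. Constants do not depend on $n$ or $\theta$, all $o_P$ and $O_P$ terms are uniform in $\theta$, and $n$ is large.

The symbol $\partial^b$ denotes a derivative in $\vartheta=(\log h,\log g,\delta)$. In these coordinates $\mathcal H_n$ splits into $O(\log^2n)$ boxes with sides of order one. On each box, a smooth Hilbert-valued function $Y$ satisfies

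$$\sup\|Y\|\le C\sum_{b\in\{0,1\}^3}\int\|\partial^bY\|\,d\vartheta. \tag{B.1}$$

So a bound on $E\|\partial^bY\|$, $b\in\{0,1\}^3$, by a product of powers of $n,h,g$ gives a uniform bound in probability, at the cost of a factor $\log^2n$.

We use the Sobolev norm $\|u\|_s^2=\int u\,(1-s^2\nabla^2)^du$. Uniformly in $s$, it is equivalent to $\sum_{|a|\le d}\|(s\partial_x)^au\|_2^2$. Let $\Phi$ be the Bessel kernel with Fourier transform $(1+|t|^2)^{-d}$, which is even, continuous and exponentially decreasing. The reproducing kernel of this norm is $\Phi_s(x-y)$. Thus evaluation at a point has norm $Cs^{-d/2}$, and the dual norm of a finite signed measure is given by

$$\|\nu\|_{s,*}^2=\iint\Phi_s(x-y)\,\nu(dx)\,\nu(dy).$$

### B1 Auxiliary lemmas

The cumulant argument in part (ii) below is classical for mixing variables; see Doukhan (1994) for the covariance inequality on which it rests.

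**Lemma B.1** (i) If $\mu>2N$, then $\operatorname{cov}\{\xi(\varphi),\xi(\varphi')\}=n^{-1}\int\varphi\,\Sigma\varphi'$ for bounded $\varphi,\varphi'$, where the operator $\Sigma$ has norm at most $C$ on $L^2(\mathbb R^d)$.

(ii) Let $s\ge2$, $|\varphi_l|\le1$ and $v=\min\{1,\max_l\|\varphi_l\|_1\}$. Then

$$|\operatorname{cum}\{\xi(\varphi_1),\dots,\xi(\varphi_s)\}|\le C_sn^{1-s}\Big\{\int f\prod_l|\varphi_l|+\sum_{D=1,2,4,\dots}(n\wedge D^N)^{s-1}(v^2\wedge D^{-\mu})\Big\}. \tag{B.2}$$

If $\mu>(s-1)N$, the sum over $D$ is at most $Cv^{2-2(s-1)N/\mu}$.

**Proof.** (i) Put $q_{\mathbf{ij}}=f_{\mathbf{ij}}-f\otimes f$. Then $\Sigma$ is multiplication by $f$ plus the integral operator with kernel

$$q=n^{-1}\sum_{\mathbf i\ne\mathbf j}q_{\mathbf{ij}}-f\otimes f.$$

By (D2), the operator with kernel $q_{\mathbf{ij}}$ maps $L^1$ to $L^\infty$ with norm at most $C$. By (M) and the covariance inequality for bounded variables, it maps $L^\infty$ to $L^1$ with norm at most $C|\mathbf i-\mathbf j|^{-\mu}$. The Riesz–Thorin theorem bounds its norm on $L^2$ by $C|\mathbf i-\mathbf j|^{-\mu/2}$, which is summable over $\mathbf j$.

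(ii) Expand the cumulant as $n^{-s}$ times a sum over $s$-tuples of sites, and use the formula for cumulants in terms of moments. If all sites coincide, the term is at most $\int f\prod|\varphi_l|+Cv^2$. Otherwise it is at most $Cv^2$, by (D2).

Suppose the tuple has diameter in $[D,2D)$. It splits into two nonempty groups at distance at least $D/(s-1)$. Making the groups independent turns the cumulant into zero and changes each moment by at most $CD^{-\mu}$. There are at most $Cn(n\wedge D^N)^{s-1}$ such tuples, which proves (B.2). For the last claim, split the sum at $D=v^{-2/\mu}$. ∎

Say that a kernel $H$ has *size* $B$ if two conditions hold. First, $H(x,y)=\langle u(x),v(y)\rangle$ for measurable maps into a separable Hilbert space with $\sup\|u\|\sup\|v\|\le CB$. Second,

$$\sup_x\int|H|\,dy+\sup_y\int|H|\,dx+\iint|H|\le C.$$

Write $\mathbb U(H)=\{n(n-1)\}^{-1}\sum_{\mathbf i\ne\mathbf j}H(X_{\mathbf j},X_{\mathbf i})$.

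**Lemma B.2** Let $\mu>2N$. There is $\eta>0$ such that, if $H$ has size $B\in[n^\varepsilon,n^{1-\varepsilon}]$, then

$$E\Big|\iint H\,d\xi\,d\xi-\frac1n\int H(x,x)f(x)\,dx\Big|\le CBn^{-1-\eta}, \tag{B.3}$$

$$E\Big|\mathbb U(H)-\iint H\,dP\,dP\Big|\le Cn^{-\varepsilon}. \tag{B.4}$$

**Proof.** We may assume $\mu<3N$. We use Krivine's (1979) form of Grothendieck's inequality. On the unit ball of a separable Hilbert space there are jointly measurable random functions $\sigma,\tau$ with values $\pm1$ such that

$$\langle u,v\rangle=\frac{\pi}{2\log(1+\sqrt2)}\,E\,\sigma(u)\tau(v).$$

Hence $H$ is $CB$ times an average of products of two functions bounded by one.

The mean of $\iint H\,d\xi\,d\xi$ is $n^{-1}\{\int H(x,x)f+\iint Hq\}$. By (D2), (M) and the representation,

$$\Big|\iint Hq_{\mathbf{ij}}\Big|\le C\min\{1,B|\mathbf i-\mathbf j|^{-\mu}\}.$$

Summing gives $|\iint Hq|\le CB^{N/\mu}\le CB^{1/2}$.

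For the variance, insert the representation. The covariance of two products of two centred variables is the sum of two pairings and a fourth cumulant. After averaging, the pairings are

$$n^{-2}\langle H,(\Sigma\otimes\Sigma)H\rangle+n^{-2}\langle H,(\Sigma\otimes\Sigma)H^{\top}\rangle,\qquad H^\top(x,y)=H(y,x),$$

with inner products in $L^2(\mathbb R^{2d})$. They are at most $Cn^{-2}\|H\|_2^2\le CBn^{-2}$. By (B.2) with $s=4$ and $v\le1$, the cumulants contribute at most

$$CB^2n^{-3}\sum_D(n\wedge D^N)^3D^{-\mu}\le CB^2n^{-\mu/N}.$$

This proves (B.3) with $\eta=\min\{\varepsilon/2,\ \mu/(2N)-1\}$.

For (B.4), expand $P_n\otimes P_n=(P+\xi)\otimes(P+\xi)$. The linear terms integrate functions of bounded $L^2$ norm against $\xi$, so they have expected modulus $O(n^{-1/2})$ by Lemma B.1(i). The quadratic term, the omitted diagonal and the change of divisor contribute $O(B/n)$. ∎

**Lemma B.3** Let $\mu\ge(4m-2)N$ and let $F\subset\mathbb R^d$ be bounded. With $g$ ranging as in $\mathcal H_n$,

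$$E\sup_g\sup_{y\in F}\{ng^{d(1+1/m)}\}^m\,e_g(y)^{2m}\le C\log n .$$

**Proof.** Apply (B.2) to a constant multiple of $g^dL_g(y-\cdot)$, for which $v\le Cg^d$. For $2\le s\le2m$ we have $2(s-1)N/\mu\le1$, so the $s$th cumulant of $e_g(y)$ is at most $C(ng^d)^{1-s}$ in modulus. Hence $Ee_g(y)^{2m}\le C(ng^d)^{-m}$.

The same bound holds for derivatives in $\log g$ and for $(g\partial_y)^ae_g$, since these only replace $L$ by other Schwartz functions. For $g\in[g_0,2g_0]$, cover $F$ by $O(g_0^{-d})$ cubes of side $g_0$. On each, apply the analogue of (B.1) in the variables $(y/g_0,\log g)$. Then sum over the cubes and over $O(\log n)$ values of $g_0$. ∎

**Proof of Proposition A.1.** Lemma B.3 gives $(1\vee h/g)^{d/2}\sup_U|e_g|=O_P(n^{-\varepsilon/2}\log n)$. Since $h/g\le n^{1/d}$, (P) holds with $\kappa=d/2+d\varepsilon/4$.

For the last claim take $m=1$. If $n^{-1/3}\le g^d\le n^{-\varepsilon}$, then $ng^{2d}\ge n^{1/3}\ge n^\varepsilon$ and $ng^{3d}h^{-d}\ge n^\varepsilon$. ∎

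In case (b), take $m=\lceil4/\varepsilon\rceil$ in Lemma B.3. Since $ng^{d(1+1/m)}\ge n^{3\varepsilon/4}$, the event

$$\sup_g\sup_{y\in U}|e_g(y)|\le n^{-\varepsilon/4} \tag{B.5}$$

has probability tending to one. Thus $\sup_U|e_g|=o_P(1)$ in both cases.

### B2 Proofs of the main results

We begin by linearising the estimator. Choose an interval $J=[t_0,t_1]$ with $c_0<t_0<c_f$ and $t_1>\sup f$. On $\operatorname{supp}\chi$, the function $p_g$ takes values in a fixed compact subset of the interior of $J$. We work on the event that, for all $\theta\in\Theta_n$, the pilot and all leave-one-out pilots take values in $J$ on $\operatorname{supp}\chi$. Its probability tends to one, because $L_g/n\le Cn^{-\varepsilon}$.

Define

$$k(x,y;t)=\chi(y)K_{ht^{-\delta}}(x-y),\qquad k_r(x,y)=\frac1{r!}\,\partial_t^rk(x,y;t)\big|_{t=p_g(y)} .$$

In particular,

$$k_1(x,y)=\frac{\delta\chi(y)}{p_g(y)}K^*_{hp_g(y)^{-\delta}}(x-y),\qquad n\Lambda=\iint w(x)k_1(x,y)L_g(y-x)\,dP(x)\,dP(y).$$

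As $f$ is bounded, all derivatives of $p_g$ in $\log g$ and $g\partial_y$ are bounded. Hence

$$|(h\partial_x)^a\{(h\wedge g)\partial_y\}^{a'}\partial^bk_r(x,y)|\le C\omega_h(x-y)1_U(y) \tag{B.6}$$

for all $a,a',b,r$. The same bound holds for $\partial_t^rk(x,y;t)$, uniformly in $t\in J$. It gives $n|\Lambda|\le C(\omega_h*\omega_g)(0)\le C(h\vee g)^{-d}$, the first claim of Theorem 3.1.

Now write

$$\hat f_\theta=\bar f_\theta+G_\theta+Z_\theta+\rho_\theta, \tag{B.7}$$

where

$$\bar f_\theta(x)=\int k_0(x,y)f(y)\,dy,\qquad G_\theta(x)=\frac1n\sum_{\mathbf i}\{1-\chi(X_{\mathbf i})\}K_{h_{\mathbf i}}(x-X_{\mathbf i}),$$

$$Z_\theta(x)=\int M(x,y)\,\xi(dy),\qquad M(x,y)=k_0(x,y)+\int k_1(x,z)L_g(z-y)f(z)\,dz,$$

$$\rho_\theta(x)=\int\{k(x,y;\hat p_g(y))-k_0\}\,\xi(dy)+\int\{k(x,y;\hat p_g(y))-k_0-k_1e_g(y)\}f(y)\,dy .$$

By (B.6),

$$|(h\partial_x)^a\partial^bM(x,y)|\le C\Omega(x-y),\qquad\Omega=\omega_h+\omega_h*\omega_g, \tag{B.8}$$

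and $\|\Omega\|_1\le C$, $\|\Omega\|_\infty\le Ch^{-d}$. Put

$$V(\theta)=\frac1n\iint M(x,y)^2w(x)f(y)\,dx\,dy,\qquad\Delta(\theta)=\frac{K(0)}{nh^d}\,P(wp_g^{d\delta}).$$

The next three lemmas treat the linear term, the remainder and the bias. All assume the conditions of Theorem 3.1.

**Lemma B.4** (i) $c/(nh^d)\le V\le C/(nh^d)$.

(ii) $\|Z_\theta\|_w^2=V+o_P\{1/(nh^d)\}$, also in $L^1$ for each $\theta$, uniformly. Moreover $\xi(wZ_\theta)=\Delta+\Lambda+o_P\{1/(nh^d)\}$.

(iii) Uniformly in $s^d,g^d\in[n^{-1+\varepsilon},n^{-\varepsilon}]$,

$$\|w\xi\|_{s,*}^2+\|1_U\xi\|_{s,*}^2=O_P\{1/(ns^d)\},\qquad\|e_g\|_{L^2(U)}^2=O_P\{1/(ng^d)\}.$$

The expectations have the same orders.

**Proof.** (i) The upper bound follows from (B.8). For the lower bound, we first show that $\|M(\cdot,y)\|_2^2\ge ch^{-d}$ for $y\in S$.

The first term of $M(\cdot,y)$ has $L^2$ norm at least $ch^{-d/2}$, and the second has norm at most $Cg^{-d/2}$. This settles the case $g\ge A_1h$ for a large constant $A_1$.

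Suppose $g\le A_1h$. Since $\int k(x,z;t)\,dx$ does not depend on $t$, we have $\int k_1(x,z)\,dx=0$, and so $\int M(x,y)\,dx=1$. By (B.8), the integral of $|M(\cdot,y)|$ outside a ball of radius $A_2h$ about $y$ is at most $1/2$ for a large constant $A_2$. The Cauchy–Schwarz inequality on that ball gives the claim.

Choose $w_0>0$ so that $F=\{w\ge w_0\}$ has positive measure. By continuity of translation in $L^1$,

$$\int_F\int_{F^c}M(x,y)^2\,dx\,dy\le Ch^{-d}\int\Omega(z)\,|F\setminus(F-z)|\,dz=o(h^{-d}).$$

Hence $nV\ge w_0c_f\int_F\int_FM^2\ge ch^{-d}$.

(ii) The two quantities are quadratic forms in $\xi$, with kernels

$$\int w(z)M(z,x)M(z,y)\,dz\qquad\text{and}\qquad w(x)M(x,y).$$

These kernels and their $\vartheta$-derivatives have size $h^{-d}$. For the first, use the space $L^2(w\,dx)$. For the second, write $M(x,y)$ as the evaluation at $x$ of $M(\cdot,y)$, and note that $\|\partial^bM(\cdot,y)\|_h\le Ch^{-d/2}$. The diagonal terms in (B.3) are $V$ and $\Delta+\Lambda$ respectively. Now apply (B.3) and (B.1).

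(iii) For $\varphi=w$ or $1_U$, the kernel $\varphi(x)\Phi_s(x-y)\varphi(y)$ has size $s^{-d}$. Apply (B.3) on a geometric grid of $O(\log n)$ values of $s$; norms at neighbouring scales are equivalent. For $e_g$, apply (B.3) and (B.1) to $\int_UL_g(z-x)L_g(z-y)\,dz$, which has size $g^{-d}$. ∎

When the pilot bandwidth is very small, the mean of the remainder must be counted as bias. Let $r_0=\lceil6/\varepsilon\rceil$ and

$$Q_\theta(x)=\sum_{r=2}^{r_0-1}\int k_r(x,y)e_g(y)^rf(y)\,dy+\sum_{r=1}^{r_0-1}\int k_r(x,y)e_g(y)^r\,\xi(dy).$$

Put $\bar Q_\theta=EQ_\theta$ if we are in case (b) and $g<h$, and $\bar Q_\theta=0$ otherwise.

**Lemma B.5** We have $\|\rho_\theta-\bar Q_\theta\|_h=o_P\{(nh^d)^{-1/2}\}$. In case (b), on every box meeting $\{g\le h\}$, $\sup_x|\partial^bEQ_\theta(x)|\le C_b/(ng^d)$ for every $b$.

**Proof.** *Step 1: parameter sets on which (P) holds.* Put

$$\zeta_g=\max_{|a|\le d}\ \sup_{\operatorname{supp}\chi}|(g\partial_y)^ae_g| .$$

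Suppose $\sup_U|e_g|\le1$. Then $\hat p_g\le C$ on $U$. Choose $r_1>0$ so that $L\ge L(0)/2$ on the ball of radius $r_1$ about the origin. Every ball of radius $r_1g$ centred in $U$ then has $P_n$-mass at most $Cg^d$. Together with the rapid decay of $L$, this bounds $(g\partial_y)^ae_g$ by $C_a$ near $\operatorname{supp}\chi$, for every $a$. The interpolation inequality for intermediate derivatives, on balls of radius $g$, gives

$$\zeta_g\le C_t\big(\sup\nolimits_U|e_g|\big)^{t}\quad\text{for every }0<t<1. \tag{B.9}$$

Let $s=h\wedge g$ and $W(x,y)=k(x,y;\hat p_g(y))-k_0(x,y)$. By (B.6) and the chain rule, for $|a|,|a'|\le d$,

$$|(h\partial_x)^a(s\partial_y)^{a'}W|\le C\zeta_g\,\omega_h(x-y)1_U(y).$$

For $\varphi\in L^2$, Young's inequality shows that $y\mapsto\int\varphi(x)(h\partial_x)^aW(x,y)\,dx$ has $\|\cdot\|_s$-norm at most $C\zeta_g\|\varphi\|_2$. This function is supported in $U$. By duality, the first term of $\rho_\theta$ has $\|\cdot\|_h$-norm at most $C\zeta_g\|1_U\xi\|_{s,*}$.

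The integrand of the second term, and its derivatives $(h\partial_x)^a$, are bounded by $C\omega_h(x-y)e_g(y)^2\,1_{\operatorname{supp}\chi}(y)$. Another use of Young's inequality gives

$$\|\rho_\theta\|_h\le C\zeta_g\big\{\|1_U\xi\|_{h\wedge g,*}+\|e_g\|_{L^2(U)}\big\}. \tag{B.10}$$

By Lemma B.4(iii), $(nh^d)^{1/2}\|\rho_\theta\|_h=(1\vee h/g)^{d/2}\zeta_g\,O_P(1)$. This is $o_P(1)$ by (P) and (B.9) with $t=d/(2\kappa)$. Case (a) is proved. By (B.5), so is the part $g\ge h$ of case (b).

*Step 2: case (b) with $g<h$.* On the event (B.5), Taylor's formula gives

$$\|\rho_\theta-Q_\theta\|_h\le Ch^{-d/2}n^{-\varepsilon r_0/4}\le C/n. \tag{B.11}$$

Consider a box meeting $\{g\le h\}$, so that $g\le Ch$ throughout the box. Differentiate $Q_\theta$ in $\vartheta$. Then rewrite the integrals against $\xi$ by the identity

$$\xi(\varphi)=\int\{(1-g^2\nabla^2)^d\varphi\}(y)\,(\Phi_g*\xi)(y)\,dy,\qquad\varphi\in C_c^\infty .$$

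By (B.6), each $\partial^bQ_\theta$ becomes a finite sum of terms

$$\int\Psi(x,y)\prod_{l=1}^re^{(l)}(y)\,dy,\qquad2\le r\le r_0. \tag{B.12}$$

Here $\Psi$ is nonrandom, $|(h\partial_x)^a\Psi|\le C\omega_h(x-y)1_U(y)$, and $e^{(l)}=L^{(l)}_g*\xi$ with $|L^{(l)}|\le C\omega$.

We need joint cumulants of $s\le2r_0\le13/\varepsilon$ such factors, each evaluated at $y$ or at $y'$. As $2(s-1)N/\mu\le\varepsilon$, the sum over $D$ in (B.2) is at most $Cg^{2d}n^\varepsilon$. Also $n^\varepsilon\le g^{-d}$. It follows that every such cumulant is at most $C(ng^d)^{1-s}$ in modulus. If both $y$ and $y'$ occur, it is at most

$$C(ng^d)^{2-s}n^{-1}\{(\omega_g*\omega_g)(y-y')+n^\varepsilon\}.$$

The factors are centred, so the first bound gives $|E\prod_le^{(l)}(y)|\le C/(ng^d)$. This proves the claim about $EQ_\theta$.

The covariance of $\prod_le^{(l)}(y)$ and $\prod_le^{(l)}(y')$ is a sum of products of cumulants. The sum runs over partitions of the $2r$ factors that have no singleton and have a block containing both points. Since $2r\ge4$, either that block has size at least four or there is a second block. So the covariance is at most

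$$C(ng^d)^{-1}n^{-1}\{(\omega_g*\omega_g)(y-y')+n^\varepsilon\}$$

in modulus. Integrate this against $C(\omega_h*\omega_h)(y-y')$ over $U\times U$. Using $n^\varepsilon\le h^{-d}$, we obtain

$$E\|\partial^b(Q_\theta-EQ_\theta)\|_h^2\le\frac{C}{ng^d}\cdot\frac1{nh^d}\le\frac{Cn^{-\varepsilon}}{nh^d}. \tag{B.13}$$

The lemma follows from (B.1), (B.11) and (B.13). ∎

Define the bias, which includes the random contribution of distant observations, and the risk by

$$\beta_\theta=\bar f_\theta-f+\bar Q_\theta+G_\theta,\qquad R(\theta)=\|\beta_\theta\|_w^2+V(\theta).$$

**Lemma B.6** The functions $\beta_\theta$ are uniformly bounded on $S$, and

$$|\xi(w\beta_\theta)|+|\langle\beta_\theta,Z_\theta\rangle_w|=o_P\{R(\theta)\}.$$

**Proof.** We construct a nonrandom linear space $\mathcal V$ of bounded functions on $S$, of dimension $O(n^{\varepsilon/2})$, such that every $\beta_\theta$ is within $Cn^{-2}$ of $\mathcal V$ in the supremum norm.

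By (B.6) and Lemma B.5, $\bar f_\theta$ and, where it is used, $EQ_\theta$ have bounded $\vartheta$-derivatives of every order, uniformly in $x$. Subdivide the boxes into cells of side about $n^{-\varepsilon/8}$, and expand to order $\lceil16/\varepsilon\rceil$ about the centre of each cell. The error is $O(n^{-2})$, and there are $O(n^{3\varepsilon/8}\log^2n)$ coefficient functions.

Next, for every $s>0$,

$$|\partial_z^aK_s(z)|\le C_a|z|^{-d-|a|}.$$

The support of $1-\chi$ is at positive distance from $S$. Hence $G_\theta$ has uniformly bounded derivatives of every order near $S$, whatever the bandwidths $h_{\mathbf i}$ may be. It is therefore within $Cn^{-2}$ of a piecewise polynomial of degree $\lceil8d/\varepsilon\rceil$ on a fixed grid of $O(n^{\varepsilon/4})$ cubes of side $n^{-\varepsilon/(4d)}$.

Let $\mathcal V$ be spanned by $f$, the coefficient functions and these piecewise polynomials. The same bounds show that $\beta_\theta$ is bounded on $S$.

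Let $(\varphi_l)$ be an orthonormal basis of $\mathcal V$ in $L^2(w\,dx)$. Elements of $\mathcal V$ with norm zero almost surely play no role, since $\mathcal V$ is finite-dimensional and the observations have densities. Put

$$Y^2=\sum_l\xi(w\varphi_l)^2,\qquad Y_\theta^2=\sum_l\langle\varphi_l,Z_\theta\rangle_w^2 .$$

The functions $w\varphi_l$ and $\int w(x)\varphi_l(x)\partial^bM(x,\cdot)\,dx$ have bounded $L^2$ norms, by (B.8) and Young's inequality. Lemma B.1(i) and (B.1) give

$$Y^2+Y_\theta^2=O_P(n^{\varepsilon/2-1}\log^4n)=o_P(V),$$

because $V\ge cn^{\varepsilon-1}$. Approximating $\beta_\theta$ in $\mathcal V$ and using the Cauchy–Schwarz inequality,

$$|\xi(w\beta_\theta)|+|\langle\beta_\theta,Z_\theta\rangle_w|\le(\|\beta_\theta\|_w+Cn^{-2})(Y+Y_\theta)+Cn^{-2}(1+\|Z_\theta\|_w)=o_P(R).\qquad∎$$

**Proof of Theorem 3.1.** By (B.7), $\hat f_\theta-f=\beta_\theta+Z_\theta+(\rho_\theta-\bar Q_\theta)$. Lemmas B.4–B.6 give

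$$ISE(\theta)=\{1+o_P(1)\}R(\theta), \tag{B.14}$$

and (3.1) follows from Lemma B.4(i). Also

$$|\xi\{w(\rho_\theta-\bar Q_\theta)\}|\le\|w\xi\|_{h,*}\|\rho_\theta-\bar Q_\theta\|_h=o_P(V).$$

Therefore

$$\xi\{w(\hat f_\theta-f)\}=\Delta+\Lambda+o_P(R). \tag{B.15}$$

*Verification of (3.3).* Let

$$\Gamma=n^{-2}\sum_{\mathbf i\ne\mathbf j}K_{h_{\mathbf i}}(X_{\mathbf j}-X_{\mathbf i})w(X_{\mathbf j})=P_n(w\hat f_\theta)-\frac{K(0)}{nh^d}P_n(w\hat p_g^{\,d\delta}).$$

We have $\sup_U|e_g|=o_P(1)$, and $\xi(wp_g^{d\delta})=o_P(1)$ by Lemma B.1(i) and (B.1). So the subtracted term is $\Delta+o_P(V)$. By (B.15),

$$\Gamma=P(w\hat f_\theta)+\xi(wf)+\Lambda+o_P(R).$$

Now $R$ and $\Lambda$ are bounded, and $|P(w\hat f_\theta)|\le C\|K\|_1$. Thus $\Gamma=O_P(1)$, and

$$SCV=\int\hat f_\theta^2w-2\Gamma-\frac{2\Gamma}{n-1}=ISE-\int f^2w-2\xi(wf)-2\Lambda+o_P(R).$$

Since $T=-\int f^2w-2\xi(wf)$, this and (B.14) prove (3.3).

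*Verification of (3.2).* It suffices to show that $FCV-SCV=2\Lambda+o_P(V)$. For $\mathbf i\ne\mathbf j$ with $X_{\mathbf j}\in S$, put $t_{\mathbf{ij}}=L_g(X_{\mathbf i}-X_{\mathbf j})/n$. Split the difference

$$K_{h_{\mathbf i}}(X_{\mathbf j}-X_{\mathbf i})-K_{h_{\mathbf i}^{(\mathbf j)}}(X_{\mathbf j}-X_{\mathbf i})$$

with the weights $1-\chi(X_{\mathbf i})$ and $\chi(X_{\mathbf i})$.

In the first part, $|X_{\mathbf i}-X_{\mathbf j}|$ is bounded below, so $t_{\mathbf{ij}}=O(n^{-3})$. Both pilot values are at least $L_g(0)/n\ge c/n$. Hence $\log h_{\mathbf i}-\log h_{\mathbf i}^{(\mathbf j)}=O(n^{-2})$. As $|s\partial_sK_s(z)|\le C|z|^{-d}$, this part is $O(n^{-2})$.

By Taylor's formula, the second part equals

$$t_{\mathbf{ij}}\Big\{k_1(X_{\mathbf j},X_{\mathbf i})+O\big(h^{-d}[\sup\nolimits_U|e_g|+n^{-\varepsilon}]\big)\Big\}.$$

Put $H_1(x,y)=w(x)L_g(y-x)$ and $H_2=h^dk_1H_1$. Since $H_1\ge0$, we obtain

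$$FCV-SCV=\frac2{nh^d}\{\mathbb U(H_2)+o_P(1)\,\mathbb U(H_1)\}+O(n^{-2}).$$

Both kernels and their $\vartheta$-derivatives have size $g^{-d}$. Indeed, evaluation in the norms $\|\cdot\|_g$ and $\|\cdot\|_h$ represents $L_g(y-x)$ and $h^dk_1(x,y)$ as inner products with bounds $Cg^{-d}$ and $C$. Their product is an inner product in the tensor product space. By (B.4) and (B.1), $\mathbb U(H_1)=O_P(1)$ and $\mathbb U(H_2)=nh^d\Lambda+o_P(1)$. This proves (3.2). ∎

The remaining proofs use a version of the standard bias expansion (Abramson 1982; Hall 1990).

**Lemma B.7** If $K,L$ are even, $\delta=1/2$, and $f$ has bounded continuous derivatives up to order four on $U$, then $\sup_S|\bar f_\theta-f|\le C(h^4+h^2g^2)$.

**Proof.** On $\operatorname{supp}\chi$, the derivatives of $p_g$ up to order four are bounded, and those of $p_g-f$ up to order two are $O(g^2)$. Put

$$\Psi(y,u)=\chi(y)f(y)p_g(y)^{d/2}K\{p_g(y)^{1/2}u\},$$

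so that $\bar f_\theta(x)=\int\Psi(x-hu,u)\,du$. Expand in the first argument to order three. Since $\int u^a\Psi(y,u)\,du=\chi(y)f(y)p_g(y)^{-|a|/2}\int u^aK$, we get, for $x\in S$,

$$\bar f_\theta(x)=\sum_{|a|\le3}\frac{(-h)^{|a|}}{a!}\Big(\int u^aK\Big)\,\partial_x^a\big(fp_g^{-|a|/2}\big)(x)+O(h^4).$$

The terms of odd order vanish. For $|a|=2$ we have $\partial_x^a(f/p_g)=\partial_x^a\{(f-p_g)/p_g\}=O(g^2)$. ∎

**Proof of Theorem 3.2.** (i) Let $\epsilon_n$ be the supremum in (3.2). For every candidate $\theta$,

$$(1-\epsilon_n)ISE(\hat\theta)\le FCV(\hat\theta)-T\le FCV(\theta)-T\le(1+\epsilon_n)ISE(\theta).$$

This proves (3.4), for $\Theta_n$ and for any subset of it.

(ii) We are in case (b). Since $c_0>0$, all $h_{\mathbf i}\le Ch$, so $G_\theta=O(n^{-2})$ on $S$ for every sample. Put $\beta^0_\theta=\beta_\theta-G_\theta$, which is nonrandom, and $R^0=\|\beta^0_\theta\|_w^2+V$. Then $R/R^0\to1$ uniformly. Since $EZ_\theta=0$, Lemma B.4(ii) gives

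$$E\|\beta^0_\theta+Z_\theta\|_w^2=\{1+o(1)\}R^0 .$$

By Lemma B.3 with large $m$, the complement of the event (B.5) has probability smaller than any power of $1/n$. Both $ISE$ and $\|\beta^0_\theta+Z_\theta\|_w^2$ are bounded by a fixed power of $n$, so that complement is negligible.

The expectation of $\|\rho_\theta-\bar Q_\theta\|_h^2$ on the event (B.5) is $o(V)$, uniformly. For $g\ge h$ this follows from (B.9), (B.10) and Lemma B.4(iii). For $g<h$ it follows from (B.11) and (B.13). Hence $MISE/R^0\to1$ uniformly. By (B.14), $ISE/MISE\to1$ uniformly in probability, and (ii) follows from (i).

(iii) At the given point, $G_\theta=O(n^{-2})$ and $|\bar Q_\theta|\le C/(ng^d)\le Ch^4$. Lemma B.7 gives $R\le C\{h^8+1/(nh^d)\}=O(n^{-8/(d+8)})$. Now apply (B.14) and part (i). ∎

**Proof of Theorem 3.3.** (i) By Theorem 3.1, $|\Lambda|/ISE=O_P\{(h/g)^d\}=o_P(1)$. So (3.2) holds for $SCV$, and the proof of Theorem 3.2(i) applies.

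(ii) We use case (b) with $\Theta_n=\mathcal H_n$.

*Step 1: the bias.* We show that $\|\beta_\theta\|_w^2=o_P(g^4)$ when $h/g$ is a fixed constant. By Lemmas B.5 and B.7, only $G_\theta$ needs attention. For $|z|$ bounded below, $|K_s(z)|\le C\min(1,s^4)$. Hence

$$\sup_S|G_\theta|\le C\int\min(1,h^4\hat p_g^{-2})\,dP_n .$$

Fix $\eta>0$ and let $F_\eta=\{y\in\operatorname{supp}f:f(y)\le\eta\}$. By Lemma B.3, $\hat p_g\to f$ uniformly on $\operatorname{supp}f$ in probability. So observations outside $F_\eta$ contribute $O_P(h^4)$.

Cover $F_\eta$ by grid cubes of diameter $r_1g$, with $r_1$ as in Lemma B.5. If a cube has $P_n$-mass $tg^d$, then $\hat p_g\ge tL(0)/2$ on it. The cube therefore contributes at most

$$Cg^d\,t\min(1,h^4t^{-2})\le Cg^dh^2 .$$

As $F_\eta$ is compact, these cubes contribute at most $Ch^2\{|F_\eta|+o(1)\}$ in total. Since $|F_\eta|\to0$ as $\eta\to0$, we get $\sup_S|G_\theta|=o_P(h^2)$, as required.

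The same cubes, now covering all of $\operatorname{supp}f$, show that $\int\log^+(1/\hat p_g)\,dP_n\le C$. Together with the uniform convergence of $\hat p_g$, this proves the claim about $\gamma$.

*Step 2: the variance and $\Lambda$.* The quantities $nh^dV$ and $nh^d\Lambda$ do not depend on $n$. Let $h\to0$ and $g/h\to0$. For $y\in S$,

$$h^dM(y+hu,y)\to f(y)^{d/2}(K+K^*/2)\{f(y)^{1/2}u\},$$

and the left side is bounded by $C\omega(u)$ for all $y$. By dominated convergence and continuity of translation of $w$ in $L^1$,

$$nh^dV\to\int(K+K^*/2)^2\int wf^{1+d/2}.$$

Similarly, substituting $y=x+gv$ in $\Lambda$ and using $K^*(0)=dK(0)$,

$$2nh^d\Lambda\to dK(0)\int wf^{1+d/2}.$$

By (3.5), there are constants $A,c_2>0$ such that $V-2\Lambda\le-c_2/(nh^d)$ at $h=Ag$ for all large $n$.

*Step 3: the selected bandwidth.* Note that $g^4$ has the same order as $1/(ng^d)$. By (3.3), (B.14) and Steps 1 and 2, with probability tending to one,

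$$SCV(Ag)-T\le-\frac{c_2}{2n(Ag)^d}.$$

On the other hand, with probability tending to one, (3.3) gives

$$SCV(h)-T\ge-2|\Lambda|\ge-\frac{C}{nh^d}\quad\text{for all }h\in\mathcal C_n .$$

Since $SCV(\check h)\le SCV(Ag)$, it follows that $\check h\le Cg$. By (3.1), $ISE(\check h)\ge c/(ng^d)$.

Finally, Step 1, Lemma B.4(i) and (B.14) give $ISE(\lambda g)\le C\lambda^{-d}/(ng^d)$ with probability tending to one, where $C$ does not depend on $\lambda$. The two assertions follow. ∎
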